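# Limits of Stochastic Smoothing in the Dynamic Principal-Agent Problem: Best and Worst Regret Exponents under a Regular Scalar Shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallick, Vora, Grammatico and Mohajerin Esfahani add a random shock to the agent's utility in the dynamic principal-agent problem. This makes the principal's utility continuous, and under a kernel hypothesis they obtain regret $\mathcal O(\sqrt T(\log T)^{m+1})$ with $m$ outcomes. We determine how much their finite-action model, with its scalar shock and equally spaced action embedding, can deliver. We consider known shock laws that are *regular*: they have a bounded density, a finite mean and a smooth upper tail. For every regular law and every sufficiently large but fixed number of actions, all policies have worst-case regret $\Omega(T^{(m+1)/(m+3)})$. For uniform shocks, $2^m+1$ actions suffice, and we give a policy that attains this rate up to a factor $\log^2T$. For another smooth law and $2^{2m-1}+1$ actions, the minimax regret is $\Theta(T^{m/(m+1)})$, the largest possible order. Thus, with enough actions, the best and worst exponents over regular laws are exactly $\frac{m+1}{m+3}$ and $\frac m{m+1}$. For $m\ge8$, both exceed the exponent $4/5$ known for a deterministic agent with a fixed number of actions. There is no conflict with the kernel bound, because no instance satisfies its hypothesis.

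## 1. Introduction

In the dynamic principal-agent problem, a principal repeatedly posts a contract, an agent responds with a hidden action, and the principal sees only a random outcome. If the agent is deterministic, the principal's utility jumps wherever the best response changes. Mallick et al. [1] remove the jumps by adding a random shock to the agent's utility. They conclude that the resulting model can be learned faster. We ask which learning rates this model permits.

Formally, there are $m\ge2$ outcomes with known values $v\in[0,1]^m$, and the contracts form the set $\mathcal X=[0,1]^m$. Each action $a\in\{0,\dots,n-1\}$ has an unknown outcome distribution $p(a)$ and an unknown cost $c(a)\in\mathbb R$. In each round the agent draws a fresh shock $w\in\mathbb R$ from a law $F$ and chooses the action $a^\star(x,w)$ that maximizes

$$u_a(x,w)=\langle p(a),x\rangle-c(a)+\frac an\,w. \tag{1}$$

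This is the model of [1, Section 4]. The outcome law, the principal's utility and the regret are

$$q(x)=\mathbb E_w\,p(a^\star(x,w)),\qquad U(x)=\langle v-x,q(x)\rangle,\qquad R_T=\sum_{t=1}^T\big(U^\star-U(x_t)\big),$$

where $U^\star=\max_{\mathcal X}U$. The principal knows $F$, $m$, $n$ and $T$. Since $m$ and $n$ are fixed, the unknown instance $M=(p,c)$ has finitely many parameters, so one might expect regret of order $\sqrt T$.

### 1.1 Related literature

*Learning contracts with many actions.* Ho et al. [2] introduced the problem, and Zhu et al. [3] gave general upper and lower bounds. Ai et al. [4] showed that the minimax regret is $\tilde\Theta(T^{m/(m+1)})$ when the action set is unrestricted. The lower bounds in [3, 4] lay out a grid of actions and discount one of them. They need a number of actions that grows polynomially in $T$.

*Learning contracts with few actions.* For a deterministic agent with a fixed number of actions, Bacchiocchi et al. [5] obtain regret $\tilde{\mathcal O}(T^{4/5})$ for every $m$. For agents with an unknown scalar cost type, Bernasconi et al. [6] obtain $\tilde{\mathcal O}(T^{3/4})$ under a bounded type density, and Poiani et al. [7] obtain $\Theta(T^{2/3})$ for two actions. The lower bound in [7] places its perturbation in the unknown type distribution. Ours cannot, because $F$ is known.

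*Techniques.* Discounting one action comes from [3, 4], and testing among disjoint bumps from continuum-armed bandits [8]. We also use equal-revenue curves as in posted pricing [9], moment matching as in mixture estimation [10], and barycentric spanners [11]. The exponent $\frac{m+1}{m+3}$ is that of a Lipschitz bandit with near-optimality dimension $(m-1)/2$ [12]. Our new ingredients are a way to hide the bump using boundedly many actions, and a curvature inequality that gives the matching upper bound.

### 1.2 Contributions

Let $\mathcal R_T(F)=\sup_v\inf_{\text{policy}}\sup_M\mathbb E R_T$ denote the minimax regret. Regular laws are defined in Assumption 2.1.

(i) **Lower bound: No regular shock gives square-root regret.** For every regular $F$ and every fixed $n\ge n_0(F,m)$, we have $\mathcal R_T(F)=\Omega(T^{(m+1)/(m+3)})$ (Theorem 3.1). This covers Gaussian shocks of any variance. For one smooth law and every fixed $n\ge2^{2m-1}+1$, we have $\mathcal R_T(F)=\Theta(T^{m/(m+1)})$ (Theorem 3.2).

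(ii) **Algorithm: Uniform shocks attain the best exponent.** For uniform $F$ and every fixed $n$, we have $\mathcal R_T(F)=\mathcal O(T^{(m+1)/(m+3)}\log^2T)$ (Theorem 4.1). This matches the lower bound for all $n\ge2^m+1$.

(iii) **Application: Shocks can slow learning.** For $m\ge8$ and enough actions, every regular shock supported in $[0,1]$, however small, makes the minimax regret polynomially larger than it is with no shock (Corollary 5.1).

To our knowledge, these are the first lower bounds for contract learning whose exponent tends to one with $m$ while the number of actions stays bounded in $T$ and the noise law is known.

## 2. Principal-Agent Feedback Model

Put $d=m-1$ and label the outcomes $0,\dots,d$. Let $f$ be the density of $F$, let $\bar F(s)=\mathbb P[w>s]$, and let $\bar w\le\infty$ be the supremum of the support. Constants $C$ may depend on $F,m,n$, but not on $T$, $v$ or the instance.

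**Assumption 2.1 (Regular shock).** The density $f$ is bounded, $\mathbb E|w|<\infty$, and $f$ is infinitely differentiable on $(w_0,\bar w)$ for some real $w_0<\bar w$.

Gaussian, logistic, Gumbel, Laplace, exponential, triangular and uniform laws are all regular. Define

$$W(x,w)=\max_a u_a(x,w),\qquad V(x)=\mathbb E_wW(x,w),\qquad \mathcal X_0=\{x\in\mathcal X:\min_ix_i=0\}.$$

Actions $a\ne a'$ tie at exactly one shock $\tau_{aa'}(x)$. This shock is affine in $x$, and

$$|\tau_{aa'}(x)-\tau_{aa'}(x')|\le n\,|\langle p(a)-p(a'),x-x'\rangle|. \tag{2}$$

**Lemma 2.2 (Basic structure).** *Let $F$ be regular. On $\mathbb R^m$, the function $V$ is convex, $\nabla V=q$, and $\|q(x)-q(x')\|_1\le C\|x-x'\|_\infty$. Moreover $U(x+s\mathbf 1)=U(x)-s$, so $U^\star$ is attained on $\mathcal X_0$.*

*Proof.* The best response is almost surely unique, so differentiating under the expectation gives the classical identity $\nabla V=q$ [13]. The best responses at $x$ and $x'$ differ only if $w$ lies between $\tau_{aa'}(x)$ and $\tau_{aa'}(x')$ for some pair. Now use (2) and the bound on $f$. Finally, adding $s$ to every payment changes no best response. ∎

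We let the principal observe the outcome $i\sim q(x_t)$. In [1] the principal sees only the reward $v_i-x_{t,i}$. This makes no difference to our results. The lower bounds allow the stronger feedback. For the upper bounds, an arbitrarily small change of each contract makes the $m$ rewards distinct, and by Lemma 2.2 its effect is negligible.

### 2.1 State-of-the-art results

The general bound $\tilde{\mathcal O}(T^{m/(m+1)})$ of [4] applies to (1). The bound $\mathcal O(\sqrt T(\log T)^{m+1})$ of [1, Theorem 4.5] assumes that $U$ lies in the reproducing kernel Hilbert space (RKHS) of the arcsine kernel. That assumption never holds.

**Proposition 2.3 (The kernel hypothesis).** *For no instance and no choice of hyperparameters does $U$ belong to the RKHS of the arcsine kernel on $\mathcal X$.*

The proof is in Appendix A.1. It leaves open whether another kernel or another method could achieve a rate near $\sqrt T$. Theorem 3.1 rules this out.

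### 2.2 Main technical challenges

A lower bound needs many possible locations for a small, profitable bump in $U$. With few actions, a bump can be placed where many indifference hyperplanes meet. Normally the principal can find that point by measuring each hyperplane separately, so we must make the hyperplanes invisible.

For the upper bound, near-optimal sets can be long and thin. With two actions, $U$ can be constant in $d-1$ directions. Covering the $\varepsilon$-optimal set by balls of radius $\varepsilon$ then takes $\varepsilon^{-d+1/2}$ balls, whereas we can afford about $\varepsilon^{-d/2}$ test contracts. We must show that nothing can hide between widely spaced tests.

## 3. Main Result I: Lower Bounds with a Fixed Number of Actions

For use in Section 5, the first theorem lets the policy post payments up to any fixed cap $b\ge1$. The benchmark remains $U^\star$.

**Theorem 3.1 (Lower bound for every regular shock).** *Let $F$ be regular, $m\ge2$ and $v=(0,1,\dots,1)$. There is $n_0=n_0(F,m)$ such that for all $n\ge n_0$ and $b\ge1$ there is $\kappa>0$ with the following property. For all large $T$ and every policy posting contracts in $[0,b]^m$, some instance satisfies*

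$$\mathbb P\Big[R_T\ge\kappa\,T^{\frac{m+1}{m+3}}\Big]\ge\tfrac12 .$$

*If $F$ is uniform on an interval and $b=1$, one can take $n_0=2^m+1$.*

**Theorem 3.2 (The worst regular shock).** *Every regular law satisfies $\mathcal R_T(F)\le CT^{m/(m+1)}$. There is a law with a compactly supported $C^\infty$ density such that $\mathcal R_T(F)=\Theta(T^{m/(m+1)})$ for all fixed $m\ge2$ and $n\ge2^{2m-1}+1$.*

### 3.1 Screen design

Our agents choose among binary tasks. A task with slope $\lambda$ and threshold $t$ is performed when $w+\lambda y>t$, where $y$ is a bonus. A *screen* moves one threshold while leaving the total output almost unchanged.

**Definition 3.3 (Screen).** Fix a cap $b\ge1$, slopes $\lambda_1,\dots,\lambda_K>0$ and $c_0\in(0,1)$. A screen of width $\rho$ consists of:

- an interval $I=[\zeta_0,\zeta_0+\rho]\subset[0,1-c_0]$;
- a level $w^\star$ with $f\ge c_0$ on $[w^\star-c_0,w^\star+c_0]$;
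- for each $\zeta\in I$, an offset $\beta(\zeta)\in[0,1]$ and thresholds $t_1(\zeta),\dots,t_K(\zeta)$ with $t_1(\zeta)=w^\star+\lambda_1\zeta$.

Put

$$G_\zeta(y)=\beta(\zeta)+\sum_{j=1}^K2^{j-1}\lambda_j\bar F\big(t_j(\zeta)-\lambda_jy\big),\qquad G=G_{\zeta_0},\qquad g(y)=(1-y)G(y).$$

The *leak* $\eta$ and the *drop* $\theta$ of the screen are

$$\eta=\sup_{\zeta\in I,\ |y|\le b}|G_\zeta(y)-G(y)|,\qquad \theta=\max_{[0,1]}g-\min_Ig .$$

A small leak means that the location $\zeta$ is hard to see. A small drop means that every location is nearly optimal for the principal.

**Lemma 3.4 (Existence of screens).** *In each case below, $K$, the slopes and $c_0$ do not depend on $\rho$.*

*(i) If $F$ is uniform and $b=1$, there are screens of every width $\rho\le1/2$ with $K=1$, $\lambda_1\le1$, $\eta=0$ and $\theta=\mathcal O(\rho^2)$.*

*(ii) If $F$ is regular and $b\ge1$, there are screens of every small width $\rho$ with $K=m+5$, $\eta=\mathcal O(\rho^{m+4})$ and $\theta=\mathcal O(\rho^2)$. The slopes are bounded by a constant depending only on $F$. The level $w^\star$ does not depend on $\rho$, and it lies in $(w_0,\bar w)$, as do all thresholds.*

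*(iii) For $b=1$, some law with a compactly supported $C^\infty$ density has a screen of width $1/4$ with $K=2$, $\lambda_1=\lambda_2=1$ and $\eta=\theta=0$.*

The proof is in Appendix A.2.

### 3.2 The hidden action

**Proposition 3.5 (From screens to regret).** *Let $v=(0,1,\dots,1)$, $N=2^{Kd}$, $\Lambda=\max\{1,\lambda_1,\dots,\lambda_K\}$ and $n\ge2\Lambda N+1$. There are $c_1,c_2>0$, depending only on $F,m,n,K$, the slopes and $c_0$, with the following property. Suppose a screen and $\varepsilon>0$ satisfy*

$$\theta+2b\eta\le c_1\varepsilon,\qquad \eta\le\frac1{8T},\qquad \varepsilon\le c_2\rho,\qquad T\varepsilon^2\le c_2(\rho/\varepsilon)^d. \tag{3}$$

*Then for every policy posting contracts in $[0,b]^m$, some instance satisfies $\mathbb P[R_T\ge c_1\varepsilon T/2]\ge1/2$.*

*Proof.* Set $c_1=c_0^2\lambda_1/(4n)$. We take $c_2\le c_0$ small, so that in particular $\varepsilon\le c_0$. Write $y_i=x_i-x_0$ for $1\le i\le d$. Every instance then has

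$$U(x)=-x_0+\sum_{i=1}^d(1-y_i)q_i(x). \tag{4}$$

We build one instance for each $z\in I^d$.

*Step 1: Base actions.* There is a productive task $(i,j)$ of weight $D_{ij}=2^{K(i-1)+j-1}$ for each $1\le i\le d$ and $1\le j\le K$. There is also an idle task of weight $D_0=n-N\ge N+1$.

A base action is a set of tasks, with indicators $e_{ij}$ and $e_0$. Its label $a$ is its total weight. These labels are distinct, and they fill $\{0,\dots,N-1\}\cup\{n-N,\dots,n-1\}$. With $\alpha_i=2^{K(i-1)}/n$, define

$$p_i(a)=\alpha_i\beta(z_i)+\frac1n\sum_je_{ij}D_{ij}\lambda_j\quad(i\ge1),\qquad c(a)=\frac1n\Big(e_0D_0w^\star+\sum_{i,j}e_{ij}D_{ij}t_j(z_i)\Big).$$

We have $\sum_i\alpha_i\le1/2$ and $\sum_{i\ge1}p_i(a)\le\Lambda\sum_i2^{Ki}/n\le1-1/n$. Outcome $0$ receives the remaining probability.

Up to a term common to all base actions, the utility (1) equals

$$\frac1n\Big(e_0D_0s_0+\sum_{i,j}e_{ij}D_{ij}s_{ij}\Big),\qquad s_0=w-w^\star,\quad s_{ij}=w+\lambda_jy_i-t_j(z_i). \tag{5}$$

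An agent restricted to base actions therefore decides each task separately. Its outcome law is $q_i^z(x)=\alpha_iG_{z_i}(y_i)$ for $i\ge1$. Denote the corresponding functions $U$ and $V$ by $U^z$ and $V^z$.

Let $q^{\rm ref}$ and $U^{\rm ref}$ correspond to $z=(\zeta_0,\dots,\zeta_0)$, and put $\bar U=\sum_i\alpha_i\max_{[0,1]}g$. For $y_i\ge0$ we have $g(y_i)\le\max_{[0,1]}g$. For $y_i<0$, monotonicity of $G$ and $y_i\ge-x_0$ give

$$g(y_i)\le(1+x_0)G(0)\le\max_{[0,1]}g+x_0G(0).$$

Since $\sum_i\alpha_iG(0)\le1$, equation (4) yields $U^{\rm ref}\le\bar U$. Also $|U^z-U^{\rm ref}|\le\sum_i\alpha_i(1+b)\eta\le b\eta$. Hence

$$U^z\le\bar U+b\eta\ \text{ on }[0,b]^m,\qquad U^z\big((0,y)\big)\ge\bar U-\theta-b\eta\ \text{ for }y\in I^d. \tag{6}$$

*Step 2: One more action.* Consider the following lottery over base actions.

- Each task $(i,1)$ is performed with probability $1/2$.
- For $j\ge2$, task $(i,j)$ is performed exactly when $w^\star+\lambda_jz_i>t_j(z_i)$.
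- The idle task is performed with probability $\mu$, chosen so that the mean label is $N$.

The productive tasks have mean total weight in $[0,N-1]$. Thus $1\le\mu D_0\le N$ and $(1-\mu)D_0\ge1$.

The *hidden action* takes the unused label $N$. Its outcome distribution is the lottery's mean distribution. Its cost is the lottery's mean cost minus $\varepsilon$.

Each remaining label $a$ receives the mixture of actions $0$ and $n-1$ with mean label $a$, both in distribution and in cost. Its utility is a convex combination of $u_0$ and $u_{n-1}$. It therefore does not affect $W$, and it is almost surely not chosen. This completes the instance, whose functions we denote by $q,U,V$.

Let $L(y,w)$ be the utility of the best base action minus the lottery's mean utility. By (5), a task with weight $D$ and score $s$, performed with probability $\bar e$, contributes $\frac Dn(s_+-\bar es)\ge0$ to $L$. Consequently

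$$L(y,w)\ge\frac1{2n}\Big(|s_0|+\sum_i|s_{i1}|\Big),\qquad L(z,w)\le|w-w^\star|. \tag{7}$$

The second bound holds because $L(z,w^\star)=0$ and the weights sum to less than $n$.

Up to ties, the hidden action is chosen exactly when $L<\varepsilon$. Therefore

$$V=V^z+B,\qquad B(y)=\mathbb E_w(\varepsilon-L(y,w))_+ .$$

Note that $s_{i1}-s_0=\lambda_1(y_i-z_i)$. By (7), $L<\varepsilon$ forces $|w-w^\star|<2n\varepsilon$ and

$$y\in Q_z:=\{y:\|y-z\|_\infty<r\},\qquad r=2n\varepsilon/\lambda_1 .$$

It follows that $B=0$ outside $Q_z$, and

$$\|q(x)-q^z(x)\|_1\le8n\|f\|_\infty\,\varepsilon\cdot\mathbf 1\{y\in Q_z\}. \tag{8}$$

*Step 3: The hidden action is profitable.* Suppose $Q_z\subset I^d$. By Lemma 2.2, $B$ is continuously differentiable, and (4) gives

$$U=U^z+\langle\mathbf 1-y,\nabla B(y)\rangle.$$

By (7), $B(z)\ge\mathbb E(\varepsilon-|w-w^\star|)_+\ge c_0\varepsilon^2$.

Follow the path $y(s)=\mathbf 1-e^s(\mathbf 1-z)$. Along it, $-\frac{d}{ds}B=\langle\mathbf 1-y,\nabla B\rangle$. Since $1-z_i\ge c_0$, the path leaves $Q_z$ by time $r/c_0$, and $B$ vanishes there. The mean value theorem gives a point $y\in Q_z$ with

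$$\langle\mathbf 1-y,\nabla B(y)\rangle\ge c_0^2\varepsilon^2/r=2c_1\varepsilon .$$

By (6), $U^\star\ge\bar U-\theta-b\eta+2c_1\varepsilon$. By (3) and (6), every contract with $y\notin Q_z$ thus has regret at least $c_1\varepsilon$. Contracts with $y\in Q_z$ have nonnegative regret, because they are no better than $(0,y)\in\mathcal X$.

*Step 4: The hidden action is hard to find.* The set $I^d$ contains $H=\lfloor\rho/(2r)\rfloor^d$ disjoint cubes $Q_z$. For small $c_2$ we have $H\ge16$ and $H\ge(\rho/(4r))^d$.

Let $T_z$ count the rounds with $y\in Q_z$. Let $\mathbb P_{\rm ref}$ be the law of the history when outcomes follow $q^{\rm ref}$. Choose one of the $H$ cubes with $\mathbb E_{\rm ref}T_z\le T/H$, and let $\mathbb P$ be the law of the history in its instance. Let $\mathbb P'$ be the law when outcomes follow $q$ for $y\in Q_z$ and $q^{\rm ref}$ otherwise.

Outside $Q_z$, the laws $q=q^z$ and $q^{\rm ref}$ are within $\eta$ in total variation. Coupling the rounds gives $\mathrm{TV}(\mathbb P,\mathbb P')\le T\eta\le1/8$.

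Inside $Q_z$, we have $q^{\rm ref}_0\ge1/n$ and $q_i^{\rm ref}\ge\alpha_i\lambda_1\bar F(w^\star)\ge\alpha_i\lambda_1c_0^2$. By (3) and (8), also $\|q-q^{\rm ref}\|_1=\mathcal O(\varepsilon)$. For small $c_2$, the $\chi^2$ bound gives $\mathrm{KL}(q^{\rm ref}(x)\,\|\,q(x))=\mathcal O(\varepsilon^2)$ there. The chain rule and (3) then yield

$$\mathrm{KL}(\mathbb P_{\rm ref}\|\mathbb P')=\mathcal O(T\varepsilon^2/H)=\mathcal O(c_2),$$

which is at most $1/32$ for small $c_2$. By the inequalities of Markov and Pinsker,

$$\mathbb P[T_z>T/2]\le\frac2H+\frac18+\frac18<\frac12 .$$

On the complementary event, Step 3 gives $R_T\ge c_1\varepsilon T/2$. ∎

### 3.3 Regret lower bounds

*Proof of Theorem 3.1.* Use Lemma 3.4(i) for uniform $F$ with $b=1$, and Lemma 3.4(ii) in general. Take $n_0=\lceil2\Lambda N\rceil+1$ with $\Lambda$ replaced by its bound from the lemma. In case (i), this is $2^m+1$.

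Set $\rho=c_3\sqrt\varepsilon$ and $\varepsilon=c_4T^{-2/(d+4)}$. The first condition in (3) holds for small $c_3$. The fourth reads $c_4^{2+d/2}\le c_2c_3^d$, so it holds for small $c_4$. The other two hold for large $T$, since $\varepsilon/\rho\to0$ and $\eta=\mathcal O(T^{-(m+4)/(m+3)})$. Finally, $\varepsilon T=c_4T^{(m+1)/(m+3)}$. ∎

*Proof of Theorem 3.2.* For the lower bound, use Lemma 3.4(iii), for which $2\Lambda N+1=2^{2m-1}+1$. With $\rho=1/4$ and $\varepsilon=c_4T^{-1/(d+2)}$, the conditions (3) hold for small $c_4$. Then $\varepsilon T=c_4T^{m/(m+1)}$.

The upper bound is the standard discretization argument [8]. By Lemma 2.2, a grid of mesh $T^{-1/(m+1)}$ on $\mathcal X_0$ loses $\mathcal O(T^{m/(m+1)})$ in total, and it has $\mathcal O(T^{(m-1)/(m+1)})$ points. The MOSS policy has expected regret $\mathcal O(\sqrt{kT})$ on $k$ arms with bounded rewards [14]. Running it on the grid gives the claim. ∎

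## 4. Main Result II: Matching Regret for Uniform Shocks

Throughout this section, $F$ is uniform on an interval of length $\sigma$.

**Theorem 4.1 (Upper bound for uniform shocks).** *Let $m,n,T\ge2$ and $\delta\in(0,1)$. For every $v$ and every instance, Algorithm 1 satisfies*

$$\mathbb P\Big[R_T\le C\,T^{\frac{m+1}{m+3}}\log^2(T/\delta)\Big]\ge1-\delta .$$

*Consequently, $\mathcal R_T(F)=\tilde\Theta(T^{(m+1)/(m+3)})$ for every fixed $n\ge2^m+1$.*

### 4.1 Geometry of the outcome law

A general smooth convex function can be nearly affine on a segment and still bend sharply on a small part of it. The next lemma shows that $V$ cannot.

**Lemma 4.2 (Curvature is visible at large scales).** *Let $x\pm\xi\in\mathcal X$ and $\Delta=\langle q(x+\xi)-q(x-\xi),\xi\rangle$. Then, for $0\le s\le1/2$,*

$$\|q(x+s\xi)-q(x)\|_1\le Cs\sqrt\Delta .$$

*Proof.* Write $x_t=x+t\xi$. Say that actions $a\ne a'$ *meet* if both are best responses at $(x_t,w')$ for some $t\in[0,1/2]$ and some $w'$ in the support of $F$.

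Fix such a pair, ordered so that $h=\langle p(a)-p(a'),\xi\rangle\ge0$. Since $\|\xi\|_\infty\le1/2$, we have $h\le1$. The functions $(u_a-W)(x_t,\cdot)$ and $(u_{a'}-W)(x_t,\cdot)$ are 1-Lipschitz and vanish at $w'$. Using action $a$ at $x_{t+1/2}$ and action $a'$ at $x_{t-1/2}$ therefore gives

$$W(x_{t+1/2},w)+W(x_{t-1/2},w)-2W(x_t,w)\ge\frac h2-2|w-w'| .$$

The left side is always nonnegative, by convexity. It is at least $h/4$ on the event $|w-w'|\le h/8$, which has probability at least $\min\{1,h/(8\sigma)\}$. Taking expectations,

$$h^2/C\le V(x_{t+1/2})+V(x_{t-1/2})-2V(x_t)\le\Delta/2 .$$

The last step holds because the derivative of the convex function $t\mapsto V(x_t)$ increases by $\Delta$ over $[-1,1]$. Thus $h\le C\sqrt\Delta$ for every meeting pair.

Suppose a shock $w$ in the support has different best responses at $x$ and $x_s$. Then $w=\tau_{aa'}(x_t)$ for some meeting pair and some $t\in[0,s]$. By (2), each meeting pair accounts for probability at most $nsh/\sigma$. Summing over pairs proves the claim. ∎

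Call the convex hull of $d+1$ contracts a *simplex*, allowing degenerate ones. An instance is *$\Delta$-flat* on a simplex $\Sigma$ if

$$\langle q(x)-q(x'),x-x'\rangle\le\Delta\qquad\text{for all }x,x'\in\Sigma.$$

For an instance $M$, let $S_M(\varepsilon)=\{x\in\mathcal X_0:U_M(x)\ge U_M^\star-\varepsilon\}$. The next two lemmas are proved in Appendices A.3 and A.4.

**Lemma 4.3 (One net for all flat instances).** *Let $\Sigma$ be a simplex and $0<\gamma\le1/2$. There is a map $\pi:\Sigma\to\Sigma$ with at most $C(\gamma^{-1}\log(1/\gamma))^d$ values such that every instance that is $\Delta$-flat on $\Sigma$ satisfies*

$$\|q(x)-q(\pi x)\|_1\le C(\gamma\sqrt\Delta+\gamma^2)\qquad\text{for all }x\in\Sigma .$$

**Lemma 4.4 (Near-optimal sets).** *There is $\Gamma=\Gamma(m)\ge1$ with the following property. For every instance $M$ and every $\varepsilon>0$, there are at most $C$ simplices whose union contains $S_M(\varepsilon)$ and lies in $S_M(\Gamma\varepsilon)$. On each of them, $M$ is $4\Gamma\varepsilon$-flat.*

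### 4.2 Description of the algorithm

Set $A=3\Gamma$, $\varepsilon_k=2A^{-k}$ and $\gamma_k=c_\ast\sqrt{\varepsilon_k}$. Choose the constant $c_\ast\le1/3$ so small that, for $\gamma=\gamma_k$ and $\Delta=(4A+2)\varepsilon_k$, the error in Lemma 4.3 is at most $\varepsilon_{k+1}/4$.

> **Algorithm 1: Simplex Elimination**
>
> Let $\mathcal M_0$ be the set of all instances. For $k=0,1,\dots$, until $T$ rounds have been played:
>
> 1. Pick any $\hat M\in\mathcal M_k$. If there is none, post the zero contract until the end.
> 2. Apply Lemma 4.4 to $\hat M$ with $\varepsilon=3\varepsilon_k$.
> 3. Apply Lemma 4.3 with $\gamma=\gamma_k$ to each resulting simplex. Let $Z_k$ collect all values of the maps $\pi$.
> 4. Post each $z\in Z_k$ for $\lceil32\varepsilon_{k+1}^{-2}\log(2^mT/\delta)\rceil$ rounds. Record the empirical outcome law $\hat q(z)$.
> 5. Set $\mathcal M_{k+1}=\{M\in\mathcal M_k:\|q_M(z)-\hat q(z)\|_1\le\varepsilon_{k+1}/4\text{ for all }z\in Z_k\}$.

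### 4.3 Regret bound

*Proof of Theorem 4.1.* We first show by induction that

$$\|q_M(x)-q_{M'}(x)\|_1\le\varepsilon_k\qquad\text{for all }M,M'\in\mathcal M_k,\ x\in S_M(A\varepsilon_k). \tag{9}$$

This is trivial for $k=0$. Assume it for $k$. Since $|U_M-U_{M'}|\le\|q_M-q_{M'}\|_1$, applying (9) at the two optimal contracts gives $|U_M^\star-U_{M'}^\star|\le\varepsilon_k$. Hence

$$S_M(r)\subset S_{M'}(r+2\varepsilon_k)\qquad\text{for }M,M'\in\mathcal M_k,\ r\le A\varepsilon_k. \tag{10}$$

The simplices of phase $k$ lie in $S_{\hat M}(A\varepsilon_k)$, and $\hat M$ is $4A\varepsilon_k$-flat on each. By (9), *every* instance in $\mathcal M_k$ is $(4A+2)\varepsilon_k$-flat on each of them.

Take $M,M'\in\mathcal M_{k+1}$ and $x\in S_M(A\varepsilon_{k+1})=S_M(\varepsilon_k)$. By (10), $x\in S_{\hat M}(3\varepsilon_k)$, so $x$ lies in one of the simplices. Let $z=\pi x\in Z_k$. Lemma 4.3 and step 5 give

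$$\|q_M(x)-\hat q(z)\|_1\le\|q_M(x)-q_M(z)\|_1+\|q_M(z)-\hat q(z)\|_1\le\varepsilon_{k+1}/2 .$$

The same holds for $M'$, which proves (9) for $k+1$.

Next, apply Hoeffding's inequality to each subset of outcomes. It shows that an empirical law from $\ell$ samples has $\ell_1$ error above $s$ with probability at most $2^me^{-\ell s^2/2}$. At most $T$ estimates are formed. So with probability at least $1-\delta$, the true instance is never eliminated. On that event, (10) shows that each round of phase $k$ has regret at most $(A+2)\varepsilon_k$.

Every phase that starts has $\varepsilon_k\ge T^{-1/2}$. Put $\iota=(\log T)^d\log(T/\delta)$. By Lemmas 4.3 and 4.4, phase $k$ lasts at most $C\iota\,\varepsilon_k^{-2-d/2}$ rounds. Splitting the phases at any $\varepsilon>0$ and summing a geometric series gives

$$R_T\le C\iota\,\varepsilon^{-1-d/2}+C\varepsilon T .$$

The choice $\varepsilon=(\iota/T)^{2/(d+4)}$ proves the bound, because $\iota^{2/(d+4)}\le C\log^2(T/\delta)$. Taking $\delta=1/T$ and using Theorem 3.1 gives the last assertion. ∎

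## 5. Application: Shocks Can Slow Learning

We compare with the deterministic model under the conventions of [5]. Call an instance *normalized* if its costs lie in $[0,1]$ and one of them is zero. For normalized instances with no shock and ties broken for the principal, the algorithm of [5] has the following guarantee. With high probability, its regret against the best contract in $[0,1]^m$ is $\tilde{\mathcal O}(m^n\,\mathrm{poly}(m,n)\,T^{4/5})$. It explores with payments of at most $m$.

**Corollary 5.1 (Shocks raise the regret exponent).** *Let $F$ be regular and supported in $[0,1]$, let $m\ge8$, and fix a sufficiently large $n$. Consider normalized instances and policies posting contracts in $[0,m]^m$. The minimax regret is $\tilde{\mathcal O}(T^{4/5})$ without the shock and $\Omega(T^{(m+1)/(m+3)})$ with it, where $\frac{m+1}{m+3}\ge\frac9{11}>\frac45$.*

*Proof.* The first bound is that of [5]. For the second, apply Theorem 3.1 with $b=m$ and the screens of Lemma 3.4(ii). We may take $w_0\ge0$, so $w^\star$ and all thresholds lie in $(0,1)$.

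It remains to check that the hard instances are normalized. The base costs lie in $[0,1]$, and $c(0)=0$. Since $\mu D_0\ge1$, the hidden action has cost in $[w^\star/n-\varepsilon,1]$, which is contained in $[0,1]$ for large $T$. All other costs are mixtures of base costs. ∎

## 6. Limitations and Future Work

*Number of actions.* Our lower bounds use a number of actions that is independent of $T$ but at least exponential in $m$. They are worst-case bounds, and the hard instance depends on $T$. We do not determine the rate for small $n$, such as the two or three actions in the experiments of [1].

*Other shocks.* We identify the two extreme exponents among regular laws. For Gaussian shocks, we show only that the exponent lies between them. We do not treat irregular densities, vector shocks or other action embeddings.

*Computation.* Algorithm 1 is a statistical construction, and we make no claim about its running time. A factor $\log^2T$ also separates the bounds for uniform shocks.

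## Appendix A. Technical Proofs

### A.1 Proof of Proposition 2.3

Up to a positive factor, the kernel is $\arcsin\langle\phi(x),\phi(x')\rangle$, where

$$\phi(x)=\frac{(\sigma_vx,\sigma_b)}{\sqrt{1+\sigma_v^2\|x\|^2+\sigma_b^2}} .$$

The map $\phi$ is real analytic from $\mathbb R^m$ into the open unit ball. Write $\arcsin t=\sum_ja_jt^j$, with $a_j\ge0$ and $\sum_ja_j<\infty$. Every element of the RKHS then has the form

$$x\mapsto\sum_j\sqrt{a_j}\,\langle h_j,\phi(x)^{\otimes j}\rangle,\qquad\sum_j\|h_j\|^2<\infty .$$

By Cauchy–Schwarz, the series converges uniformly when $\phi(x)$ is replaced by a point of the complex unit ball. The element therefore extends to a bounded real analytic function on $\mathbb R^m$.

However, $U(s\mathbf 1)=U(0)-s$ for $s\in[0,1]$. An analytic extension would satisfy this for all real $s$, and so would be unbounded. ∎

### A.2 Proof of Lemma 3.4

*Part (i).* Let the support be $[\bar w-\sigma,\bar w]$. Set

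$$\lambda_1=\lambda=\min\{1,\sigma/3\},\qquad I=[0,\rho],\qquad w^\star=\bar w-\lambda(1+\rho),\qquad\beta(\zeta)=\lambda^2\zeta/\sigma,$$

and $c_0=\min\{1/2,\lambda,1/\sigma\}$. For $|y|\le1$, the point $t_1(\zeta)-\lambda y$ lies in the support, and $\bar F$ equals $\lambda(1+\rho-\zeta+y)/\sigma$ there. Hence $G_\zeta(y)=\lambda^2(1+\rho+y)/\sigma$ for every $\zeta\in I$, so $\eta=0$. Moreover,

$$g(y)=\frac{\lambda^2}\sigma(1+\rho-\rho y-y^2),$$

which gives $\theta=2\lambda^2\rho^2/\sigma$.

*Part (ii).* Let $J=(w_0,\bar w)$. The last task creates a smooth maximum, and the other $K-1$ tasks hide $\zeta$.

Consider $h(w)=(w-w_0)\bar F(w)$ on $[w_0,\infty)$. It is continuous, positive exactly on $J$, and tends to zero because the mean is finite. Its maximizers therefore form a compact subset of $J$. Choose $t_K\in J$ above all of them, and put $\lambda_K=t_K-w_0$. Then

$$(1-y)\lambda_K\bar F(t_K-\lambda_Ky)=h(t_K-\lambda_Ky).$$

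All maximizers of this function on $[0,1]$ lie in $(0,1)$, where it is smooth.

Pick $\tilde w\in J$ with $f(\tilde w)>0$. Take $\lambda\in(0,1]$ so small that $[\tilde w-2b\lambda,\tilde w+2b\lambda]\subset J$ and $f>0$ on this interval. Define

$$\bar G(y)=2^{K-1}\lambda_K\bar F(t_K-\lambda_Ky)+(2^{K-1}-1)\lambda\bar F(\tilde w-\lambda y).$$

The second term is uniformly $\mathcal O(\lambda)$. After decreasing $\lambda$ if necessary, $(1-y)\bar G(y)$ therefore attains its maximum over $[0,1]$ at some $\zeta_0\in(0,1)$. It is smooth near $\zeta_0$, so it stays within $\mathcal O(\rho^2)$ of its maximum on $I=[\zeta_0,\zeta_0+\rho]$.

We now construct bounded functions $\omega_1,\dots,\omega_{K-1}$ on $[0,1]$ with $\omega_1(s)=s$, such that

$$\sum_{j<K}2^{j-1}\omega_j(s)^k\ \text{ is independent of }s\text{ for }1\le k\le K-2,\text{ and is zero for }k=1. \tag{11}$$

Start from distinct numbers $\omega_j$ with $\omega_1=0$ and weighted sum zero. The Jacobian of the $K-2$ power sums with respect to $\omega_2,\dots,\omega_{K-1}$ is a rescaled Vandermonde matrix, so it is invertible. By the implicit function theorem, the sums can be held fixed while $\omega_1$ ranges over some interval $[0,s_1]$. Dividing all the numbers by $s_1$ gives (11).

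Set $\beta=0$, $w^\star=\tilde w-\lambda\zeta_0$ and $t_K(\zeta)=t_K$. For $j<K$, set

$$\lambda_j=\lambda,\qquad t_j(\zeta)=\tilde w+\lambda\rho\,\omega_j\big((\zeta-\zeta_0)/\rho\big).$$

Then $t_1(\zeta)=w^\star+\lambda\zeta$, and all thresholds lie in $J$ for small $\rho$. A suitable $c_0$ exists because $f$ is positive and continuous near $w^\star$, and $\zeta_0<1$.

For $|y|\le b$, expand $\bar F$ about $\tilde w-\lambda y$ in the first $K-1$ terms of $G_\zeta(y)$. By (11), the terms of order at most $K-2$ do not depend on $\zeta$. Hence $\eta=\mathcal O(\rho^{K-1})=\mathcal O(\rho^{m+4})$. The first-order term vanishes, so $G=\bar G+\mathcal O(\rho^2)$ and $\theta=\mathcal O(\rho^2)$.

*Part (iii).* Let

$$\psi(w)=\frac1{2(1+w)}-\frac{3-w}{40}.$$

This function is strictly decreasing on $(-1,0]$, with $\psi(-1/4)<1$ and $\psi(0)>1/5$. We can therefore choose a smooth nonincreasing $\bar F$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[6,\infty)$, such that

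$$\bar F\le\psi\text{ on }(-1,0],\qquad\bar F=\psi\text{ on }[-1/4,0],\qquad\bar F(w)=\frac{6-w}{20}\text{ on }[2,5].$$

Take $I=[0,1/4]$, $w^\star=3$, $t_2=0$, $\beta(\zeta)=\zeta/20$ and $c_0=1/20$. For $|y|\le1$,

$$G_\zeta(y)=\frac{3+y}{20}+2\bar F(-y),$$

so $\eta=0$. Also $g\le1$ on $[0,1]$, with equality on $I$, so $\theta=0$. ∎

### A.3 Proof of Lemma 4.3

Let $z_0,\dots,z_d$ be the vertices of $\Sigma$. For each $x\in\Sigma$, fix a representation $x=\sum_i\mu_iz_i/\sum_i\mu_i$ with $\mu_i\ge0$ and $\max_i\mu_i=1$.

First raise every weight below $\gamma^2$ to $\gamma^2$. The resulting point $x'$ satisfies $\|x'-x\|_\infty\le d\gamma^2$. By Lemma 2.2, $\|q(x')-q(x)\|_1\le C\gamma^2$.

Next round each weight down to an integer power of $1+\gamma$, and call the resulting point $z=\pi x$. One weight equals $1$, and each other weight has $\mathcal O(\gamma^{-1}\log(1/\gamma))$ possible values. This gives the bound on the number of values of $\pi$.

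Let $\bar\mu_i$ and $\bar\nu_i$ be the normalized weights of $x'$ and $z$. Their ratio lies in $[(1+\gamma)^{-1},1+\gamma]$, so $|\bar\mu_i-\bar\nu_i|\le\gamma\bar\nu_i$. Hence $\xi=(x'-z)/\gamma$ satisfies $z\pm\xi\in\Sigma$. Lemma 4.2, applied at $z$ with $s=\gamma$, gives $\|q(x')-q(z)\|_1\le C\gamma\sqrt\Delta$. ∎

### A.4 Proof of Lemma 4.4

List the affine functions $\tau_{aa'}(x)$ together with the two endpoints of the support. Partition each facet $\{x_i=0\}$ of $\mathcal X$ according to the signs of all pairwise differences in this list.

On each cell, the shocks for which a given action is chosen form an interval, possibly empty, whose endpoints are fixed members of the list. Since $F$ is uniform, $q$ is affine on the cell, and by continuity on its closure. Thus $\mathcal X_0$ is a union of at most $C$ polytopes on which $q$ is affine. Each has dimension at most $d$ and is defined by at most $C$ inequalities.

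On such a polytope $P$, the function $U$ is a polynomial of degree at most two, and

$$2U\Big(\frac{x+x'}2\Big)-U(x)-U(x')=\tfrac12\langle q(x)-q(x'),x-x'\rangle\ge0. \tag{12}$$

The inequality follows from the convexity of $V$. So $U$ is concave on $P$, and $S=S_M(\varepsilon)\cap P$ is compact and convex.

Suppose $S$ is nonempty. Choose a simplex of maximal volume in $S$, of the same dimension as $S$, and let $\mu_i$ be its barycentric coordinates. Replacing vertex $i$ by $x$ multiplies the volume by $|\mu_i(x)|$. Therefore

$$S\subset P':=\{x\in P\cap\operatorname{aff}S:\ |\mu_i(x)|\le1\text{ for all }i\}.$$

The polynomial $U^\star-U$ takes values in $[0,\varepsilon]$ on the chosen simplex. All norms on quadratic polynomials in at most $d$ variables are equivalent. Applying this in barycentric coordinates gives $U^\star-U\le\Gamma\varepsilon$ on $P'$, where $\Gamma$ depends only on $d$. By (12), the instance is $4\Gamma\varepsilon$-flat on every simplex in $P'$.

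The polytope $P'$ has at most $C$ vertices. By Carathéodory's theorem, it is the union of at most $C$ simplices. Collecting these over all $P$ proves the lemma. ∎
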